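# Adaptive labelling recorded in batches in semi-supervised learning: A sequential balancing method for the mean under a single index model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate $\theta_0=\mathbb E(Y)$ from $M$ covariate vectors and $n=o(M)$ labels. The outcome follows an $s$-sparse single index model in dimension $p$, with bounded covariates and index, sub-Gaussian errors and an unknown link of smoothness $\alpha>1/2$. An unknown rule chooses the labels and may react to every label already seen. Its selection probabilities have a known lower bound, but no upper bound, model or stability is assumed. Labels are recorded in batches of size $\ell$, and the order within a batch is lost.

Let $d=n^{1/(2\alpha+1)}+s\log(pn)$. If $\ell d^2=o(n)$, our weighting estimator attains the exact asymptotic minimax risk and gives asymptotically valid confidence intervals of length $O(n^{-1/2})$. In high dimensions this condition is sharp up to logarithms. Specifically, if $s\log(ep/s)\ge n^{1/(2\alpha+1)}$, $d\le\sqrt n$ and $M\ge n\log^3n$, the minimax rate is $n^{-1/2}+\min\{d\sqrt\ell/n,\sqrt{d/n}\}$ up to logarithmic factors.

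**KEYWORDS:** adaptive labelling, balancing weights, mean estimation, minimax rate, missing at random, semi-supervised learning

## 1 | INTRODUCTION

Semi-supervised learning combines a few labelled observations with many unlabelled ones. For labels missing completely at random, Zhang et al. (2019) and Zhang and Bradic (2022) studied inference on the mean. Kallus and Mao (2020), Zhang et al. (2023a, 2023b) and Testa et al. (2025) allowed labels to be missing at random (MAR), with a propensity score (PS) that tends to zero.

Our starting point is Theorem 3.1 of Su et al. (2024). Under a single index model (SIM), it states that an inverse probability weighted kernel estimator is asymptotically normal at rate $\sqrt{M\pi_M^*}$, where $\pi_M^*$ is the labelling probability. It requires independent labelling, a sufficiently accurate pilot estimator of the index, and a working PS within constant factors of the true one.

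For independent data, balancing weights can replace a PS model (Athey et al., 2018; Hirshberg & Wager, 2021). Meza (2025) applied this idea to SIMs. Gu et al. (2026) showed that, for general outcome classes, the remainder can be reduced to the squared stochastic error of the regression fit.

Labelling need not be independent, however. An annotator who meets a surprising outcome may go on to inspect similar units. Much of the theory for such data uses known or consistently estimated selection probabilities (Hadad et al., 2021; Lin et al., 2023; Zrnic & Candès, 2024; Leiner et al., 2026). Shen et al. (2026) assume a stable design instead. In linear models, Deshpande et al. (2018) and Khamaru et al. (2021) use predictable weights, which rely on the order of collection. Zhang et al. (2020) treat batches within which the sampling policy is fixed. The preprint *Two histograms can match a full adaptive log* (arXiv:2612.49703) studies the loss of order in a different estimation problem.

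In this paper, the annotator may react after every label, while the record shows only the batch, such as the day, in which each label was obtained. The selection probabilities are bounded only from below, so a large part of a batch may be spent on a very small region.

We make two contributions. First, we extend root-$n$ normal inference under the SIM to every such rule, provided that the number of batches is much larger than $d^2$. The estimator is asymptotically minimax and needs neither a pilot index nor a PS model. Under independent labelling with a consistent working PS, it has the influence function stated by Su et al. (2024).

Second, we prove a converse. In the high-dimensional regime given in the abstract, $d^2$ batches are also necessary up to logarithms, and we obtain the minimax rate up to logarithms for every batch size. The familiar condition $s\log p\ll\sqrt n$ thus becomes $s\log p\ll\sqrt{n/\ell}$. To our knowledge, neither this dependence on $\ell$ nor its converse has appeared in the literature.

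Section 2 describes the setting and the estimator, Section 3 states the results, and Section 4 concludes. The paper is theoretical, and all proofs are in the supporting information that follows the references.

## 2 | METHODOLOGY

### 2.1 | Notation

Let $(\mathbf X_i,Y_i)$, $i\le M$, be independent and identically distributed (IID), with $\mathbf X_i\in\mathbb R^p$. Write $m(\mathbf x)=\mathbb E(Y\mid\mathbf X=\mathbf x)$, $\varepsilon_i=Y_i-m(\mathbf X_i)$ and $v^2(\mathbf x)=\operatorname{Var}(Y\mid\mathbf X=\mathbf x)$.

A *labelling rule* queries distinct units $I_1,\dots,I_n$ in turn. Let $U_1,\dots,U_n$ be independent auxiliary variables, independent of the data. Let $\mathcal H_t$ be generated by all the covariates and by $(U_u,I_u,Y_{I_u})$, $u\le t$. The query $I_t$ is an unknown function of $\mathcal H_{t-1}$ and $U_t$.

Let $n=B\ell$. Batch $b\le B$ is the unordered set $\mathcal L_b=\{I_t:(b-1)\ell<t\le b\ell\}$. Put $\mathcal L=\bigcup_b\mathcal L_b$, and let $\mathcal U_b$ contain the units that are unlabelled when batch $b$ starts. We observe all the covariates, the sets $\mathcal L_1,\dots,\mathcal L_B$, and $Y_i$ for $i\in\mathcal L$.

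For a function $f$, define
$$\|f\|_n^2=\frac1n\sum_{i\in\mathcal L}f^2(\mathbf X_i),\qquad \|f\|_M^2=\frac1M\sum_{i=1}^Mf^2(\mathbf X_i),\qquad \|f\|^2=\|f\|_n^2+\|f\|_M^2 .$$
The projection of $u$ onto $[a,b]$ is written $[u]_a^b$. Limits are taken as $n\to\infty$ with $n/M\to0$. The distribution, the rule, $\ell$ and $1\le s\le p$ may vary with $n$. Positive constants $c,C$ depend only on the fixed constants in Assumptions 1–3. We set
$$d=n^{1/(2\alpha+1)}+s\log(pn),\qquad \delta=\sqrt{d/n}.$$

**Remark 2.1.** The probability of a labelling pattern depends only on the covariates and the outcomes that the pattern reveals. Every rule is therefore MAR in the sense of Rubin (1976). Batches describe how the record is kept and do not limit how often the annotator adapts. The order is fully known when $\ell=1$ and entirely lost when $\ell=n$.

### 2.2 | Estimation via sequential balancing

Let $\mathcal G$ consist of the functions $\mathbf x\mapsto g([\mathbf x'\boldsymbol\beta]_{-1}^1)$ on $[-1,1]^p$, where $\|\boldsymbol\beta\|_0\le s$, $\|\boldsymbol\beta\|_\infty\le1$, and $g$ lies in the unit Hölder ball of exponent $\alpha$ on $[-1,1]$. In particular, $|g|\le1$. Put $\epsilon_j=2^{-j}\delta$, and let $\mathcal N_j\subset\mathcal G$ be a smallest $\epsilon_j$-net in the supremum norm. The regression estimator is
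$$\hat m\in\arg\min_{f\in\mathcal N_0}\sum_{i\in\mathcal L}\{Y_i-f(\mathbf X_i)\}^2 .$$

To construct the weights, suppose that $d\le B$. With $c_0$ the constant in Assumption 1 below, put
$$\bar\gamma=\frac1{c_0}+\frac\ell M,\qquad \tau=\frac1{2(\bar\gamma+1)},\qquad J=\Big\lfloor\tfrac12\log_2\frac Bd\Big\rfloor,\qquad \lambda_j=2^{j/(2\alpha)}\sqrt{\frac dB}.$$
Since $\alpha>1/2$, we have $\lambda_j\le1$ for $j\le J$. We balance the following test functions, where $1\le j\le J$:
$$\begin{aligned}
\mathcal T_0&=\big\{\tau[\sqrt\ell(f-f')]_{-1}^1:\ f,f'\in\mathcal N_0\big\},\\
\mathcal T_j&=\big\{\pm\tau\lambda_j(f-f')/(3\epsilon_j):\ f\in\mathcal N_j,\ f'\in\mathcal N_{j-1},\ \|f-f'\|_\infty\le3\epsilon_j\big\}.
\end{aligned}$$
Let $\mathcal T$ be the disjoint union of these sets. Give $\varphi\in\mathcal T_j$ the initial mass $W_0(\varphi)=2^{-j-1}/|\mathcal T_j|$.

The user supplies working weights $\gamma_{bi}^{\rm w}\in[0,\bar\gamma]$, computed from the covariates and the batches before $b$. The choice $\gamma^{\rm w}_{bi}=1$ is allowed. Write $\Phi_b=\sum_{\varphi\in\mathcal T}W_b(\varphi)$. For $b=1,\dots,B$, set $\bar\varphi_b=\sum_{\varphi\in\mathcal T}W_{b-1}(\varphi)\varphi$ and
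$$\gamma_{bi}=\Big[\gamma_{bi}^{\rm w}-\frac{\log^+\Phi_{b-1}}{d}\operatorname{sgn}\bar\varphi_b(\mathbf X_i)\Big]_0^{\bar\gamma},\qquad i\in\mathcal U_b. \tag{2.1}$$
Then measure the imbalance of batch $b$ and update the masses:
$$\Delta_b(f)=\frac1\ell\sum_{i\in\mathcal L_b}\gamma_{bi}f(\mathbf X_i)-\frac1M\sum_{i\in\mathcal U_b}f(\mathbf X_i),\qquad W_b(\varphi)=W_{b-1}(\varphi)\{1+\Delta_b(\varphi)\}.$$
The masses stay positive because $|\Delta_b(\varphi)|\le1/2$ on $\mathcal T$.

For $i\in\mathcal L_b$, let $a_i=\gamma_{bi}+(B-b)\ell/M$. The estimator and its variance estimate are
$$\hat\theta=\frac1M\sum_{i=1}^M\hat m(\mathbf X_i)+\frac1n\sum_{i\in\mathcal L}a_i\{Y_i-\hat m(\mathbf X_i)\},\qquad \hat V=\frac1n\sum_{i\in\mathcal L}a_i^2\{Y_i-\hat m(\mathbf X_i)\}^2. \tag{2.2}$$

**Remark 2.2.** The product update is that of Cesa-Bianchi et al. (2007). Choosing an action so that a mixture of tests cannot grow is the idea behind approachability (Blackwell, 1956) and defensive forecasting (Vovk et al., 2005). The term $(B-b)\ell/M$ corrects for sampling without replacement, in the manner of Raj (1956).

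## 3 | THEORETICAL PROPERTIES

We work under three conditions.

**Assumption 1.** There are a constant $c_0\in(0,1)$ and nonrandom $\kappa_1,\dots,\kappa_n\in[0,1]$, with average at least $c_0$ over each batch, such that $\mathbb P(I_t=i\mid\mathcal H_{t-1})\ge\kappa_t/M$ for every unit $i$ that is not yet labelled.

**Assumption 2.** $\|\mathbf X\|_\infty\le1$ and $m(\mathbf X)=g(\mathbf X'\boldsymbol\beta)$, where $\|\boldsymbol\beta\|_0\le s$, $\|\boldsymbol\beta\|_\infty\le1$, $|\mathbf X'\boldsymbol\beta|\le1$, and $g$ lies in the unit Hölder ball of a fixed exponent $\alpha>1/2$.

**Assumption 3.** For constants $0<\underline\sigma\le\sigma\le\sigma_Y$, we have $\underline\sigma^2\le v^2(\mathbf X)\le\sigma^2$ and $\mathbb E(e^{\lambda\varepsilon}\mid\mathbf X)\le e^{\lambda^2\sigma_Y^2/2}$ for all $\lambda\in\mathbb R$.

Assumption 1 holds if each query is uniformly random with probability $c_0$. It also holds if each batch starts with a simple random sample of size $\lceil c_0\ell\rceil$. The remaining queries are unrestricted, and the record does not show which queries were random. In Assumption 2, other fixed bounds can be reduced to 1 by rescaling. No density or eigenvalue condition is placed on $\mathbf X$, and $\boldsymbol\beta$ need not be identified. The estimator takes $c_0$, $\alpha$ and $s$ as known.

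**Lemma 3.1.** Suppose Assumptions 1–3 hold and $d\le n$. Then $\mathbb E\|\hat m-m\|^4\le C\delta^4$.

Imputation alone therefore has error $O(\delta)$. To describe what the weights add, note that a unit of $\mathcal L_b$ belongs to exactly $b$ of the sets $\mathcal U_1,\dots,\mathcal U_B$. Hence
$$\Delta(f):=\frac1B\sum_{b=1}^B\Delta_b(f)=\frac1n\sum_{i\in\mathcal L}a_if(\mathbf X_i)-\frac1M\sum_{i=1}^Mf(\mathbf X_i). \tag{3.1}$$

**Lemma 3.2.** Suppose Assumptions 1–3 hold and $d\le B$. There is a random variable $Z\ge0$ with $\mathbb EZ^2\le Cd^2$ such that
$$|\Delta(f-f')|\le C\sqrt\ell\,\Big(\|f-f'\|^2+\frac{d+Z}n\Big)\quad\text{for all }f,f'\in\mathcal G. \tag{3.2}$$
Consequently,
$$\hat\theta-\theta_0=\frac1n\sum_{i\in\mathcal L}a_i\varepsilon_i+\frac1M\sum_{i=1}^M\{m(\mathbf X_i)-\theta_0\}+R,\qquad (\mathbb ER^2)^{1/2}\le C\,\frac{d\sqrt\ell}n. \tag{3.3}$$

Inequality (3.2) is a sequential, batched counterpart of the balance constraint of Gu et al. (2026). Each weight is fixed before its batch begins. The first sum in (3.3) is therefore a martingale in the true order of the queries, although that order is not observed.

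Put $V=n^{-1}\sum_{i\in\mathcal L}a_i^2v^2(\mathbf X_i)$. For $i\in\mathcal U_b$, define the true PS and the true inverse probability weight by
$$\pi_{bi}=\mathbb P(i\in\mathcal L_b\mid\mathcal H_{(b-1)\ell}),\qquad \gamma^*_{bi}=\ell/(M\pi_{bi}).$$

**Theorem 3.1.** Suppose Assumptions 1–3 hold and $\ell d^2=o(n)$.

(a) $\limsup n\,\mathbb E(\hat\theta-\theta_0)^2\le\sigma^2/c_0$, and $\hat V-V\to0$ in probability.

(b) Let $\xi$ be an independent standard normal variable, and put $\tilde\theta=\hat\theta+\{(\sigma^2/c_0-\hat V)_+/n\}^{1/2}\xi$. Then
$$\sqrt n(\tilde\theta-\theta_0)\xrightarrow{d}\mathrm N(0,\sigma^2/c_0).$$
Moreover, with $z_u$ the normal $u$-quantile, the nonrandomised interval $\hat\theta\pm z_{1-\zeta/4}\,\sigma/\sqrt{c_0n}$ has asymptotic coverage at least $1-\zeta$.

(c) Suppose also that neither the rule nor the working weights use the outcomes, or that $V$ differs from a nonrandom sequence by $o_p(1)$. Then
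$$(n/\hat V)^{1/2}(\hat\theta-\theta_0)\xrightarrow{d}\mathrm N(0,1).$$

(d) If $\max_{b}\max_{i\in\mathcal U_b}|\gamma_{bi}^{\rm w}-\gamma^*_{bi}|=o_p(1)$, at any rate, then
$$\hat\theta-\theta_0=\frac1n\sum_{b=1}^B\sum_{i\in\mathcal L_b}\gamma_{bi}^*\varepsilon_i+o_p(n^{-1/2}).$$

Parts (a) and (b) hold along every sequence of rules, including those for which $V$ remains random. Part (b) uses the variance bound $\sigma^2$, and part (c) does not. Independent labelling is a special case.

**Corollary 3.1.** Suppose Assumptions 2 and 3 hold, and the units are labelled independently with $\mathbb P(D_i=1\mid\mathbf X_i,Y_i)=\pi_M(\mathbf X_i)$. Put $\pi_M^*=\mathbb E\pi_M(\mathbf X)$. Assume that $M\pi_M^*\to\infty$, $\sup\pi_M\to0$, $\inf\pi_M\ge c_1\pi_M^*$ for a constant $c_1>c_0$, and $s\log(pM\pi_M^*)=o(\sqrt{M\pi_M^*})$.

Arrange the $n=\sum_iD_i$ labelled units in a uniformly random order. Compute (2.2) with $\ell=1$ and $\gamma_{bi}^{\rm w}=[n/\{M\hat\pi^{\rm w}(\mathbf X_i)\}]_0^{\bar\gamma}$, where $\hat\pi^{\rm w}>0$ is fixed or fitted on independent data. Then $(n/\hat V)^{1/2}(\hat\theta-\theta_0)\xrightarrow{d}\mathrm N(0,1)$. If also $\sup|\hat\pi^{\rm w}/\pi_M-1|=o_p(1)$, then
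$$\hat\theta-\theta_0=\frac1M\sum_{i=1}^M\Big\{\frac{D_i\varepsilon_i}{\pi_M(\mathbf X_i)}+m(\mathbf X_i)-\theta_0\Big\}+o_p\{(M\pi_M^*)^{-1/2}\}.$$

This is the influence function in Theorem 3.1 of Su et al. (2024) for a correct working PS. Their conditions on the index density, the pilot index, the bandwidth and the rate of the PS estimator are not needed. In their place we use explicit sparsity and smoothness bounds, a lower bound on $\pi_M/\pi_M^*$, and conditional rather than marginal bounds on the errors. For a wrong working PS, they report that their plug-in variance is too small, whereas our studentised statistic remains valid. We do not compare the two variances in that case.

We now ask whether $\ell d^2=o(n)$ can be relaxed. Let
$$\mathcal R_n=\inf_{\check\theta}\sup\{\mathbb E(\check\theta-\theta_0)^2\}^{1/2},$$
where the infimum is over all estimators and the supremum is over all distributions and rules satisfying Assumptions 1–3. Put $d_0=s\log(ep/s)$ and $\psi(u)=\min\{u\sqrt\ell/n,\sqrt{u/n}\}$.

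**Theorem 3.2.** Suppose $d\le\sqrt n$.

(a) $\mathcal R_n\le C\{n^{-1/2}+\psi(d)\}$ and $\liminf n\mathcal R_n^2\ge\sigma^2/c_0$. If $\ell d^2=o(n)$, then $n\mathcal R_n^2\to\sigma^2/c_0$, and $\hat\theta$ attains this limit.

(b) If $M\ge n\log^3n$, then for all large $n$,
$$\mathcal R_n\ge c\,\{n^{-1/2}+\psi(d_0)/\log^3n\}.$$

(c) If $M\ge n\log^3n$ and $\ell\ge n^\rho$ for a fixed $\rho>\rho_\alpha:=\min\{1-1/(2\alpha),\ \alpha/(\alpha+1)\}$, then $\sqrt n\,\mathcal R_n\to\infty$, even when $p=1$.

When $d_0\ge n^{1/(2\alpha+1)}$, we have $d\le Cd_0\log n$, so the bounds in (a) and (b) differ by a factor of at most $C\log^4n$. In this regime, and up to logarithms, the number of batches acts as follows.

| Number of batches | Minimax rate |
|---|---|
| $B\le d$ | $\sqrt{d/n}$ |
| $d\le B\le d^2$ | $d/\sqrt{nB}$ |
| $B\ge d^2$ | $1/\sqrt n$ |

The rules used to prove (b) and (c) start every batch with a simple random sample. These lower bounds therefore apply even when 99% of the queries are uniformly random.

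## 4 | CONCLUSION

Under Assumptions 1–3, root-$n$ inference on the mean survives unknown adaptive labelling if the number of recorded batches is much larger than $d^2$. Under the conditions of Theorem 3.2(b), this requirement is sharp up to logarithms when the sparse index dominates $d$.

Two gaps remain. When the link dominates $d$, our exponents do not match. For fixed $p$ and $\alpha=2$, for example, batches of size $o(n^{3/5})$ suffice and batches of size $n^{2/3+\epsilon}$ do not. Also, the estimator enumerates nets of exponential size, and we do not give a polynomial-time version.

## SUPPORTING INFORMATION

### S.1 | Preliminaries

The average $M^{-1}\sum_i\{m(\mathbf X_i)-\theta_0\}$ has second moment at most $1/M$. Apart from this bound, Sections S.2–S.4 hold conditionally on the covariates, with constants that do not depend on them. We use four facts.

**(F1)** Given $(\mathcal H_{t-1},U_t)$, the unrevealed outcomes are independent and retain their laws given the covariates. This follows by induction, since $I_t$ is a function of $(\mathcal H_{t-1},U_t)$. Thus $\varepsilon_{I_t}$, multiplied by any bounded coefficient determined by $(\mathcal H_{t-1},U_t)$, is a martingale difference.

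**(F2)** If each of at most $e^{Cd}$ variables $\zeta_k$ satisfies $\mathbb Ee^{\zeta_k}\le e^{Cd}$, then $Z=\max_k(\zeta_k)_+$ has $\mathbb EZ^2\le C'd^2$. Indeed, $\mathbb P(Z>2Cd+x)\le e^{-x}$.

**(F3)** The unit Hölder ball has $\epsilon$-entropy at most $C\epsilon^{-1/\alpha}$ in the supremum norm (van der Vaart & Wellner, 1996, Theorem 2.7.1). Its members satisfy $|g(u)-g(u')|\le2|u-u'|^{1/2}$. Choose the support of $\boldsymbol\beta$ and round its entries to a grid of mesh $c\epsilon^2/s$. This bounds the entropy of $\mathcal G$ by $C\{\epsilon^{-1/\alpha}+s\log(2p/\epsilon)\}$. We have $\delta^{-1/\alpha}\le d$, and every net that we use has $\epsilon_j\ge1/n$. Therefore
$$\log|\mathcal N_j|\le Cd\,2^{j/\alpha}.$$

**(F4)** Consider a martingale difference array whose summed conditional variances converge in probability to a constant $v$, and whose summed fourth moments tend to zero. Its row sums converge in law to $\mathrm N(0,v)$ (Hall & Heyde, 1980, Corollary 3.1 and the remarks following it).

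### S.2 | Proof of Lemma 3.1

Let $f\in\mathcal N_0$, $h=f-m$ and $\lambda=1/(2\sigma_Y^2)$. By (F1) and Assumption 3,
$$\mathbb E\exp\Big\{\pm\lambda\sum_{i\in\mathcal L}\varepsilon_ih(\mathbf X_i)-\tfrac12\lambda^2\sigma_Y^2n\|h\|_n^2\Big\}\le1 .$$
By (F2) and (F3), there is $Z_1\ge0$ with $\mathbb EZ_1^2\le Cd^2$ such that, for all these $h$,
$$\Big|\sum_{i\in\mathcal L}\varepsilon_ih(\mathbf X_i)\Big|\le\tfrac14n\|h\|_n^2+2\sigma_Y^2Z_1 .$$
Compare the residual sum of squares of $\hat m$ with that of a net point within $\delta$ of $m$. This gives $\|\hat m-m\|_n^2\le3\delta^2+16\sigma_Y^2Z_1/n$.

Next put $\phi_i=h^2(\mathbf X_i)/4\in[0,1]$. Since $e^{-x}\le1-x/2$ on $[0,1]$, Assumption 1 gives
$$\mathbb E(e^{-\phi_{I_t}}\mid\mathcal H_{t-1})\le\exp\Big(-\frac{\kappa_t}{2M}\sum_{i\notin\{I_1,\dots,I_{t-1}\}}\phi_i\Big).$$
The last sum is at least $\sum_{i\notin\mathcal L}\phi_i$, and $\sum_t\kappa_t\ge c_0n$. The associated supermartingale therefore yields
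$$\mathbb E\exp\Big(\frac{c_0n}{2M}\sum_{i\notin\mathcal L}\phi_i-\sum_{i\in\mathcal L}\phi_i\Big)\le1 .$$
By (F2) and $n\le M$, all $f\in\mathcal N_0$ satisfy $\|f-m\|_M^2\le C(\|f-m\|_n^2+Z_2/n)$, where $\mathbb EZ_2^2\le Cd^2$. Taking $f=\hat m$ completes the proof. ∎

### S.3 | Proof of Lemma 3.2

*Step 1: the total mass.* Assumption 1 gives
$$\pi_{bi}\ge1-e^{-c_0\ell/M}\ge\frac{c_0\ell/M}{1+c_0\ell/M},$$
so $0<\gamma_{bi}^*\le\bar\gamma$. By linearity, $\Phi_b-\Phi_{b-1}=\Delta_b(\bar\varphi_b)$. Hence
$$\mathbb E(\Phi_b-\Phi_{b-1}\mid\mathcal H_{(b-1)\ell})=\frac1M\sum_{i\in\mathcal U_b}\frac{\gamma_{bi}-\gamma_{bi}^*}{\gamma_{bi}^*}\,\bar\varphi_b(\mathbf X_i). \tag{S.1}$$

Fix $\eta>0$. Let $E_b\in\mathcal H_{(b-1)\ell}$ be the event that $|\gamma^{\rm w}_{b'i}-\gamma^*_{b'i}|\le\eta$ for all $b'\le b$ and $i\in\mathcal U_{b'}$. On $E_b$ there are two cases.

- If $\log^+\Phi_{b-1}\ge\eta d$, then (2.1) makes every summand in (S.1) nonpositive.
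- Otherwise, $\Phi_b-\Phi_{b-1}\le\Phi_{b-1}/2\le e^{\eta d}$.

The events $E_b$ decrease and $\Phi_0\le1$, so
$$\mathbb E(\Phi_b1_{E_b})\le1+be^{\eta d}. \tag{S.2}$$
For $\eta=\bar\gamma$, the events $E_b$ are certain. Since $\log B\le d$, (F2) shows that $Z=\log^+\Phi_B$ satisfies $\mathbb EZ^2\le Cd^2$.

*Step 2: a single test.* We have $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. The Cauchy–Schwarz inequality gives $\sum_b\Delta_b(\varphi)^2\le CB\|\varphi\|^2$. By (F3), $\log\{1/W_0(\varphi)\}\le CB\lambda_j^2$ on $\mathcal T_j$. Now use $\log W_B(\varphi)\le Z$, the symmetry $\mathcal T_j=-\mathcal T_j$, and $\lambda_j^2\ge d/B$. We obtain
$$|\Delta(\varphi)|\le C\{\|\varphi\|^2+\lambda_j^2(1+Z/d)\},\qquad\varphi\in\mathcal T_j,\ 0\le j\le J. \tag{S.3}$$

*Step 3: chaining.* Put $r=d\sqrt\ell/n=\delta\sqrt{d/B}=\sqrt\ell\,\delta^2$. For $f\in\mathcal G$, choose $f_j\in\mathcal N_j$ within $\epsilon_j$ of $f$. Then $\|f_j-f_{j-1}\|_\infty\le3\epsilon_j$, and (S.3) gives
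$$|\Delta(f_j-f_{j-1})|\le C\epsilon_j\lambda_j(1+Z/d)=C\,2^{-j\{1-1/(2\alpha)\}}\,r(1+Z/d).$$
These bounds are summable because $\alpha>1/2$. The weights are bounded, so $|\Delta(f-f_J)|\le C\epsilon_J\le Cr$. Thus $|\Delta(f-f_0)|\le Cr(1+Z/d)$, and the same holds for $f'$.

It remains to treat $u=f_0-f_0'$. Put $\tilde u=\ell^{-1/2}[\sqrt\ell u]_{-1}^1$. Applying (S.3) to $\tau\sqrt\ell\,\tilde u\in\mathcal T_0$ gives
$$|\Delta(\tilde u)|\le C\sqrt\ell\|u\|^2+Cr(1+Z/d).$$
Also $|u-\tilde u|\le\sqrt\ell u^2$ pointwise, so $|\Delta(u-\tilde u)|\le C\sqrt\ell\|u\|^2$. Since $\|u\|^2\le2\|f-f'\|^2+C\delta^2$, inequality (3.2) follows.

Finally, (2.2) and (3.1) give (3.3) with $R=\Delta(m-\hat m)$. Its second moment is bounded by combining (3.2) with Lemma 3.1. ∎

### S.4 | Proofs of Theorem 3.1 and Corollary 3.1

*Proof of Theorem 3.1.* By (3.3),
$$\sqrt n(\hat\theta-\theta_0)=S+o_{L^2}(1),\qquad S=n^{-1/2}\sum_{t=1}^na_{I_t}\varepsilon_{I_t}.$$
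By (F1), $S$ is a martingale sum. Its summed conditional variances equal $V$, and its summed fourth moments are $O(1/n)$.

Apply (3.2) to the constant functions $f=\delta$ and $f'=0$. This shows that $\Delta(1)=n^{-1}\sum_ia_i-1$ has $L^2$ norm at most $C\sqrt{d/B}=o(1)$. Since $0\le a_i\le1/c_0+n/M$,
$$\underline\sigma^2\{1+\Delta(1)\}^2\le V\le\sigma^2(1/c_0+n/M)\{1+\Delta(1)\}. \tag{S.4}$$

(a) The risk bound follows from $\mathbb ES^2=\mathbb EV$ and (S.4). The martingale average $n^{-1}\sum_ia_i^2\{\varepsilon_i^2-v^2(\mathbf X_i)\}$ has variance $O(1/n)$. Replacing $\varepsilon_i$ by $Y_i-\hat m(\mathbf X_i)$ changes it by $o_p(1)$, by Lemma 3.1 and the Cauchy–Schwarz inequality. Hence $\hat V-V=o_p(1)$.

(b) Represent $\xi$ as $n^{-1/2}\sum_{j\le n}\xi_j$, with IID standard normal $\xi_j$. Append the increments $\{(\sigma^2/c_0-V)_+/n\}^{1/2}\xi_j$ to those of $S$. The summed conditional variances become $\max(V,\sigma^2/c_0)$, which tends to $\sigma^2/c_0$ in probability by (S.4). Now (F4) and part (a) give the limit. The interval statement follows because the symmetry of $\xi$ implies
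$$\mathbb P(|\hat\theta-\theta_0|>x)\le2\,\mathbb P(|\tilde\theta-\theta_0|>x).$$

(c) By (S.4), $V\ge\underline\sigma^2/2$ with probability tending to one. In the first case, condition on the covariates and all the $U_t$. The weights are then fixed and the errors are independent, so Lyapunov's theorem applies to $S/\sqrt V$. In the second case, divide $S$ by the square root of the nonrandom sequence and apply (F4). Part (a) lets us replace $V$ by $\hat V$.

(d) Choose a nonrandom $\eta\to0$ with $\mathbb P(E_B)\to1$. By (S.2), Markov's inequality and a union bound, $\max_b\Phi_b\le n^3e^{\eta d}$ with probability tending to one. When both events occur, (2.1) gives
$$\max_b\max_{i\in\mathcal L_b}|a_i-\gamma_{bi}^*|\le2\eta+3\log(n)/d+n/M\to0 .$$
These differences are always bounded. By (F1), the second moment of $n^{-1/2}\sum_b\sum_{i\in\mathcal L_b}(a_i-\gamma^*_{bi})\varepsilon_i$ therefore tends to zero. ∎

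*Proof of Corollary 3.1.* Condition on the covariates, $n$ and $\hat\pi^{\rm w}$. The ordered sample is then independent of the errors. Put $o_i=\pi_M(\mathbf X_i)/\{1-\pi_M(\mathbf X_i)\}$.

Given $I_1,\dots,I_{t-1}$, the remaining labelled units form a subset $A\subset\mathcal U_t$ of size $n-t+1$. Its probability is proportional to $\prod_{i\in A}o_i$, and $I_t$ is uniform on $A$. Let $\varrho_i^{(k)}$ be the inclusion probability of $i$ when a subset of size $k$ is drawn from $\mathcal U_t$ in this way. Summing over the subsets that contain $i$ gives
$$\frac{\varrho_i^{(k)}}k=\frac{o_i(1-\varrho_i^{(k-1)})}{\sum_{j\in\mathcal U_t}o_j(1-\varrho_j^{(k-1)})},\qquad 1\le k\le n-t+1 .$$
The denominator differs from $\sum_{j\le M}o_j$ by at most $n\max_jo_j$. By Chebyshev's inequality, both $n$ and $\sum_{j\le M}o_j$ equal $M\pi_M^*\{1+o_p(1)\}$. Since $\max_jo_j\to0$, the display shows that all the $\varrho_i^{(k)}$ are uniformly $o_p(1)$. Using it again with $k=n-t+1$ gives
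$$\mathbb P(I_t=i\mid\mathcal H_{t-1})=\frac{\pi_M(\mathbf X_i)}{M\pi_M^*}\{1+o_p(1)\}.$$
The error is bounded, uniformly in $t$, $i$ and the history, by an $o_p(1)$ function of the covariates and $n$.

With probability tending to one, Assumption 1 thus holds conditionally with $\kappa_t=c_0$. Also $d^2/n=o_p(1)$. Theorem 3.1(c) gives the normal limit. If $\hat\pi^{\rm w}$ is consistent, both $\gamma_{ti}^{\rm w}$ and $\gamma_{ti}^*$ equal $n/\{M\pi_M(\mathbf X_i)\}+o_p(1)$ uniformly. Theorem 3.1(d) and the independence of the errors then give the expansion. ∎

### S.5 | Two lemmas for the lower bound

A *cluster* is a finite unordered list of outcomes. Let $F_\chi=\mathrm N(\chi\mu,\sigma^2)$ for $\chi=\pm1$. Write $\|\cdot\|_1$ for the total variation norm of a signed measure. The constant $c_*>0$ is sufficiently small, depending only on $c_0$ and $\sigma$.

**Lemma S.1.** Let $T=2^L\le n$ with $L\ge1$, let $0<\mu\le c_*T^{-1/2}(\log n)^{-3/2}$, and put $\omega=4L/T$. For large $n$ and each $\chi$, there is a randomised stopping rule for IID draws from $F_\chi$ with the following properties.

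(i) It takes between $1$ and $T$ draws. The number of draws has mean at most $7L$, and its law does not depend on $\chi$.

(ii) Let $G_{\chi,0}$ be the law of the resulting cluster, and let $G_{\chi,1}$ be the law of a cluster of exactly $T$ draws. The signed measures $Q_\chi=(1+\omega)G_{\chi,0}-\omega G_{\chi,1}$ satisfy $\|Q_+-Q_-\|_1\le4n^{-5}$.

*Proof.* Let $y_1,y_2,\dots$ be the draws. The likelihood ratio of $F_{-\chi}$ to $F_\chi$ for the first $2^j$ of them is
$$\Lambda_j=\exp\Big(-\frac{2\mu}{\sigma^2}\sum_{u\le2^j}\chi y_u\Big).$$
Let $\bar\Lambda_j$ be its projection onto $[e^{-1/(4L)},e^{1/(4L)}]$. Under either $F_\chi$ or $F_{-\chi}$, the variable $\log\Lambda_j$ is normal, with variance and absolute mean at most $4c_*^2/(\sigma^2\log^3n)$. On the event $\{\Lambda_j\ne\bar\Lambda_j\}$ we have $|\Lambda_j-\bar\Lambda_j|\le1+\Lambda_j$. Since $L\le\log_2n$, a change of measure and the Gaussian tail bound give
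$$\mathbb E|\Lambda_j-\bar\Lambda_j|\le n^{-5}. \tag{S.5}$$

Let $w_j$ be proportional to $(j+1)2^{-j}$ for $0\le j<L$, with sum one, and put $w_{-1}=w_L=0$. Define
$$\nu_j=w_j(1+\bar\Lambda_j)-w_{j-1}\bar\Lambda_{j-1},\qquad0\le j\le L .$$
Then $\sum_j\nu_j=1$, and $\nu_j$ depends only on the first $2^j$ draws. Clearly $\nu_0\ge0$. For $1\le j<L$,
$$\nu_j\ge w_{j-1}\{(1+1/j)e^{-1/(4L)}-e^{1/(4L)}\}\ge0 .$$
Finally, $0\ge\nu_L\ge-2w_{L-1}\ge-\omega$.

The numbers $\nu_j'=(\nu_j+\omega1\{j=L\})/(1+\omega)$ are therefore nonnegative and sum to one. On reaching $2^j$ draws, stop with probability $\nu_j'/(1-\sum_{i<j}\nu_i')$. Given the whole sequence, this rule takes $2^j$ draws with probability $\nu_j'$.

The rule sees the draws only through $\chi y_u\sim F_+$, so the law of their number does not depend on $\chi$. For $j<L$, (S.5) gives $\mathbb E\nu_j\le2w_j-w_{j-1}+n^{-5}\le2^{1-j}+n^{-5}$. The mean number of draws is thus at most $2L+Tn^{-5}+\omega T\le7L$. This proves (i).

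By construction,
$$Q_\chi(A)=\sum_{j=0}^L\mathbb E\big[\nu_j\,1\{\text{the cluster of }y_1,\dots,y_{2^j}\text{ lies in }A\}\big].$$
Let $H_{a,b}$ be the law of a cluster of $a$ draws from $F_+$ and $b$ draws from $F_-$, all independent. If every $\bar\Lambda_j$ is replaced by $\Lambda_j$, a change of measure turns the right-hand side into
$$\sum_{j<L}w_j\big(H_{2^j,0}+H_{0,2^j}-H_{2^j,2^j}\big)(A).$$
This does not depend on $\chi$, because a cluster does not show which half was drawn first. By (S.5), the replacement changes $Q_\chi$ by at most $2n^{-5}$ in norm. This proves (ii). ∎

**Lemma S.2.** Let $M\ge n\log^3n$ and $K\to\infty$. Let $T$ and $\mu$ be as in Lemma S.1, with
$$\log^3n\le T\le c_*\min(\ell/\log n,\ n/K).$$
Suppose there are distinct points $\mathbf x_0,\dots,\mathbf x_K$ on which Assumption 2 allows $m(\mathbf x_0)=0$ and $m(\mathbf x_k)=\chi_k\mu$, for every choice of signs $\chi_1,\dots,\chi_K$. Then, for large $n$,
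$$\mathcal R_n\ge c\,\frac{KT\mu}{n\log n}.$$

*Proof.* We use the method of two fuzzy hypotheses (Tsybakov, 2009, Section 2.7.4). Each hypothesis is a prior on pairs of a distribution and a rule.

*Step 1: the distributions.* Put $N=\lfloor T/\log n\rfloor$ and $q=N/(8n)$. Let $\mathbb P(\mathbf X=\mathbf x_k)=q$ for $1\le k\le K$, with the remaining mass at $\mathbf x_0$. The errors are $\mathrm N(0,\sigma^2)$. *Cell $k$* is the set of units with covariate $\mathbf x_k$.

Draw IID *types* $z_{ku}\sim\text{Bernoulli}\{\omega/(1+2\omega)\}$ for $1\le k\le K$ and $u\le N$. Put $\varsigma_k=(-1)^{\sum_uz_{ku}}$. Under the prior $\Pi_\pm$, set $\chi_k=\pm\varsigma_k$. The $\varsigma_k$ are IID, and
$$\mathbb E\varsigma_k=(1+2\omega)^{-N}\ge e^{-8L/\log n}\ge e^{-12}.$$
Since $\theta_0=q\mu\sum_k\chi_k$, Chebyshev's inequality gives
$$\Pi_\pm(\pm\theta_0\ge cKq\mu)\to1. \tag{S.6}$$

*Step 2: the rules.* For given types and signs, each batch is formed in three stages.

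1. Make $\lceil c_0\ell\rceil$ uniform queries among the unlabelled units. A query that falls in a cell $k\ge1$ is called a *seed*.
2. Grow each seed in turn into a cluster, using uniformly chosen unlabelled units of its cell. The seed is the first draw. For the $u$th seed of cell $k$, counted from the start of labelling, use the stopping rule of Lemma S.1 for $\chi_k$ if $z_{ku}=0$. If $z_{ku}=1$, take exactly $T$ draws.
3. Fill the batch with uniformly chosen unlabelled units of cell 0.

The construction *fails* if a cell receives more than $N$ seeds, a cell runs out of units, or the clusters do not fit in their batch. From that moment, the rule samples uniformly. In all cases, Assumption 1 holds with $\kappa_t=1$ for the first $\lceil c_0\ell\rceil$ queries of each batch and $\kappa_t=0$ otherwise.

By (F1), we may generate $N$ clusters for each cell in advance, with laws $G_{\chi_k,z_{ku}}$, and reveal their outcomes as the rule requests them. The types are IID, and by Lemma S.1(i) the law of a cluster's size depends only on its own type. Under either prior, the sizes are therefore IID, bounded by $T$, with mean at most $7L+\omega T=11L$.

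*Step 3: failure is unlikely.* Since $e^x\le1+2x$ on $[0,1]$, Markov's inequality gives
$$\mathbb P(\text{the sum of }h\text{ independent sizes exceeds }22hL+3T\log n)\le n^{-3}. \tag{S.7}$$
We have $Mq\ge T\log^2(n)/16$. With probability tending to one, every cell $k\ge1$ thus contains between $Mq/2$ and $2Mq$ units, and cell 0 contains more than $n$. On this event, a uniform query hits cell $k\ge1$ with conditional probability at most $4q$.

Binomial tail bounds now show that a given cell receives more than $N$ seeds with probability at most $e^{-N/6}$. Since $4Kq\le c_*/(2\log n)$, a given batch contains more than $c_*\ell/\log n$ seeds with probability at most $e^{-T/6}$.

The seeds of a batch depend on the cluster sizes only through those of earlier batches. We can therefore apply (S.7) to the new clusters, conditionally on the seeds. Except with probability $n^{-3}$, their total size is at most $35c_*\ell<\ell-\lceil c_0\ell\rceil$. Similarly, except with probability $n^{-3}$, the $N$ clusters of a cell use at most $CT\log n<Mq/2$ units. A union bound over cells and batches shows that failure has probability $o(1)$.

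*Step 4: the records are nearly indistinguishable.* Consider the joint law of the $N$ unordered clusters of one cell. The difference between this law under $\Pi_+$ and under $\Pi_-$ is
$$\sum_{z\in\{0,1\}^N}\mathbb P(z)(-1)^{\sum_uz_u}\Big(\bigotimes_uG_{+,z_u}-\bigotimes_uG_{-,z_u}\Big)=\frac{Q_+^{\otimes N}-Q_-^{\otimes N}}{(1+2\omega)^N}.$$
Since $\|Q_\pm\|_1\le1+2\omega$, telescoping and Lemma S.1(ii) bound its norm by $4Nn^{-5}$. The cells are independent, so the laws of the whole array of clusters differ by at most $4KNn^{-5}=o(1)$.

Unless the construction fails, the record can be simulated from the covariates and this array, without knowing the types or signs. Run the three stages with the given cluster sizes, assign the outcomes of each cluster to its units in a random order, and draw the outcomes in cell 0 from $\mathrm N(0,\sigma^2)$. The units of a cell are labelled in a uniformly random order, and each cluster lies within one batch. Reordering a cluster therefore does not change the law of the record.

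The laws of the record under the two priors thus differ by $o(1)$ in total variation. For any estimator $\check\theta$,
$$\mathbb P_{\Pi_+}(\check\theta\le0)+\mathbb P_{\Pi_-}(\check\theta>0)\ge1-o(1).$$
By (S.6), for some distribution and rule, the error is at least $cKq\mu$ with probability at least $1/2-o(1)$. Since $q\asymp T/(n\log n)$, the lemma follows. ∎

### S.6 | Proof of Theorem 3.2

(a) If $d\le B$, the upper bound follows from (3.3), because the weights are bounded. If $d>B$, then $\psi(d)=\delta$, and Lemma 3.1 shows that $M^{-1}\sum_i\hat m(\mathbf X_i)$ attains the bound.

For the lower bound, let $\mathbf X=\mathbf 0$ with probability $\sqrt{n/M}$, and otherwise let $\mathbf X=\mathbf e_1$, the first coordinate vector. Take $m(\mathbf x)=\mu\,\mathbf x'\mathbf e_1$ and $\mathrm N(0,\sigma^2)$ errors. Each query is uniform with probability $c_0$. Otherwise it selects a unit with $\mathbf X=\mathbf 0$, if one remains.

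More than $n$ such units exist with probability tending to one. The Fisher information for $\mu$ is therefore at most $I=\{c_0+o(1)\}n/\sigma^2$. Take a fixed smooth prior density on $[-1,1]$ that vanishes at the endpoints and has finite information $I_0$. The van Trees inequality (Gill & Levit, 1995) bounds the Bayes mean squared error for $\mu$ from below by $1/(I+I_0)$. Since $\theta_0=(1-\sqrt{n/M})\mu$, we obtain $\liminf n\mathcal R_n^2\ge\sigma^2/c_0$.

Theorem 3.1(a) holds along every sequence of distributions and rules, so it gives the matching uniform upper bound when $\ell d^2=o(n)$.

(b) Let $k_0=\max\{1,\lfloor\log_2(p/s)\rfloor\}$ and $K=sk_0$, so that $K\asymp d_0$ and $K\le C\sqrt n$. If $\ell<\log^5n$ or $K<\log n$, then $\psi(d_0)/\log^3n\le Cn^{-1/2}$, and part (a) suffices. Assume that neither holds. Take $g(u)=\mu u$ and $\mathbf x_0=\mathbf 0$, and choose the other points as follows.

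- If $p<2s$, let $\mathbf x_k=\mathbf e_k$ and $\beta_k=\chi_k$ for $k\le s$.
- If $p\ge2s$, divide the $K$ points into $s$ groups of size $k_0$. Give each group $2^{k_0}$ coordinates, which run through all sign patterns on that group and vanish at the other points. This uses at most $p$ coordinates. Let $\boldsymbol\beta$ select, with coefficient one, the required pattern in each group.

In both cases $m(\mathbf x_k)=\chi_k\mu$ and Assumption 2 holds. Apply Lemma S.2 with the largest admissible $T$ and $\mu$. It gives
$$\mathcal R_n\ge c\,\frac{K\sqrt T}{n\log^{5/2}n}\ge c\,\frac{\psi(d_0)}{\log^3n}.$$
Combining this with part (a) proves (b).

(c) Take $\boldsymbol\beta=\mathbf e_1$ and $\mathbf x_k=(k/K)\mathbf e_1$. Sums of disjoint smooth bumps realise every sign pattern whenever $\mu\le cK^{-\alpha}$. Choose a power of two $T\asymp n^{\rho_\alpha+\epsilon}$, where $0<\epsilon<\rho-\rho_\alpha$ is small.

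- If $\alpha\ge1$, take $K=\lfloor T^{1/(2\alpha)}\rfloor$ and $\mu=c_*T^{-1/2}(\log n)^{-3/2}$. Then $KT=o(n)$ and $\mu=o(K^{-\alpha})$. Lemma S.2 gives $\mathcal R_n\ge cT^{(\alpha+1)/(2\alpha)}/(n\log^{5/2}n)$.
- If $\alpha<1$, take $K=\lfloor c_*n/T\rfloor$ and $\mu=cK^{-\alpha}\asymp n^{-1/2+\alpha\epsilon}$. For small $\epsilon$, this $\mu$ satisfies the condition of Lemma S.1. Lemma S.2 gives $\mathcal R_n\ge c\mu/\log n$.

In both cases, $\sqrt n\,\mathcal R_n\to\infty$. ∎
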